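\documentclass[twocolumn,pra,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Compression of quantum models without operator norm estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Stark and Harrow showed that finitely many quantum states and measurements can be approximately reproduced in small dimension if, in each measurement, all elements but one have small total rank. We give a short, self-contained proof. The randomly projected measurements are normalized by a formula that is valid for every projection, so that the operator norm of a random matrix never has to be estimated. Probability enters only through the moment generating function of a sum of exponential variables. The argument needs a bound on the trace instead of the rank. It therefore also gives their theorems on exponentially decaying spectra and on positive semidefinite factorizations, all with smaller constants.
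\end{abstract}

\maketitle

\section{Introduction}

Consider an experiment in which one of $X$ states $\rho_x$ on $\bbC^D$ is prepared and one of $Y$ POVMs $(E_{yz})_{z=1}^Z$ is measured. Together these form a $D$-dimensional \emph{quantum model} for the probabilities $\tr(\rho_xE_{yz})$. To \emph{compress} the model is to find states and POVMs in a dimension $d\ll D$ that give nearly the same probabilities. In tomography this yields a smaller explanation of the same data, and in one-way communication it yields shorter messages.

Stark and Harrow~\cite{SH} compress by conjugating all operators with a Gaussian matrix $\Pi\in\bbC^{d\times D}$. Positivity is then automatic, and overlaps are controlled by the Johnson-Lindenstrauss lemma~\cite{JL}. The difficulty is normalization. With
\[
F_y:=\sum_{z=1}^{Z-1}E_{yz}=I-E_{yZ},
\]
their scheme gives a POVM only if $\|\Pi F_y\Pi^\dag\|\le1+\eps$, which is a statement about all directions at once. In this paper we remove the need for any such statement.

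\medskip
\emph{Main results.} We prove one theorem and deduce the three compression theorems of~\cite{SH} from it. Let $\cM$ be the list consisting of all $\rho_x$ and all $E_{yz}$ with $z<Z$. A prime denotes the compressed version of an operator.

\begin{theorem}\label{thm:main}
Let $\rho_x$, $x\in[X]$, be states and let $(E_{yz})_{z=1}^Z$, $y\in[Y]$, be POVMs on $\bbC^D$, where $Y=0$ is allowed. Set $J=X+YZ$. Suppose that $\eps\in(0,1/2]$ and $d\in\mathbb N$ satisfy
\begin{equation}\label{eq:d}
d\ge\frac{8}{\eps^2}\ln(3JD),\qquad
d\ge\frac{\tr F_y}{\eps^2}\ \text{ for all }y.
\end{equation}
Then there are states $\rho_x'$ and POVMs $(E'_{yz})_{z=1}^Z$ on $\bbC^d$ such that for all $A,B\in\cM$,
\begin{equation}\label{eq:gram}
\bigl|\tr(A'B')-\tr(AB)\bigr|\le40\eps\,\tr(A)\tr(B).
\end{equation}
In particular, for all $x$ and $y$,
\begin{equation}\label{eq:prob}
\begin{split}
&\bigl|\tr(\rho_x'E'_{yz})-\tr(\rho_xE_{yz})\bigr|\\
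&\qquad\le\begin{cases}
40\eps\,\tr(E_{yz})&\text{if }z<Z,\\
40\eps\,\tr(I-E_{yZ})&\text{if }z=Z.
\end{cases}
\end{split}
\end{equation}
The new model can be found in randomized polynomial time in $X$, $Y$, $Z$ and $D$.
\end{theorem}

Theorem~\ref{thm:main} is proven in section~\ref{sec:main}. For running times we count exact arithmetic operations, and we treat Gaussian sampling and diagonalization as polynomial-time primitives.

Part (a) of the next corollary is the main theorem of Stark and Harrow~\cite[Theorem~3]{SH}, and part (b) is their extension to thin spectral tails~\cite[Theorem~4]{SH}. They state both with $200\eps$ where we have $40\eps$.

\begin{corollary}\label{cor:SH}
The conclusions of Theorem~\ref{thm:main} hold if \eqref{eq:d} is replaced by either of the following.

\emph{(a)} For all $y$,
\[
d>\frac{32}{\eps^2}\max\bigl\{\ln(4JD),\ \rank F_y\bigr\}.
\]

\emph{(b)} There are $j^*\in\mathbb N$ and $b>0$ such that the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of each $F_y$ obey $\mu_{j^*+j}\le e^{-bj}$ for $j\geq1$, and
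\[
d\ge\frac{128}{\eps^2}\max\Bigl\{\ln(4JD),\ j^*+\frac1b\ln\frac8\eps\Bigr\}.
\]
\end{corollary}

With no measurements we obtain their result on positive semidefinite (psd) factorizations~\cite[Theorem~2]{SH}, in which the error constant is $192$.

\begin{corollary}\label{cor:psd}
Let $M_1,\dots,M_J$ be psd matrices on $\bbC^D$, let $\eps\in(0,1/2]$, and let $d>16\eps^{-2}\ln(2JD)$ be an integer. In randomized polynomial time one can find psd matrices $M_j'$ on $\bbC^d$ such that for all $i,j$,
\[
\bigl|\tr(M_i'M_j')-\tr(M_iM_j)\bigr|\le40\eps\,\tr(M_i)\tr(M_j).
\]
\end{corollary}

Both corollaries are derived in section~\ref{sec:cor}.

\medskip
\emph{Relation to earlier work.} The proof in~\cite{SH} obtains the norm bound from an estimate of Haagerup and Thorbj{\o}rnsen~\cite{HT} for the largest eigenvalue of a Wishart matrix. Spectral tails need a second argument, in which the spectrum is cut into blocks. Bluhm and Stilck Fran\c{c}a~\cite[Lemma~3.1]{BF} give a short derivation of the overlap estimate from the Johnson-Lindenstrauss property. Abbasi, Klingler and Netzer~\cite{AKN} remove the dependence on $D$ for psd factorizations. Neither of these results addresses the normalization of POVMs.

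Other standard tools could supply the norm bound. Under a rank hypothesis one can use a subspace embedding~\cite{W}, usually proved by a union bound over a net of the sphere in the support of $F_y$. Under a trace hypothesis one can use the stable rank theorem of Cohen, Nelson and Woodruff~\cite{CNW}, which is built on subspace embeddings and a block decomposition, or the covariance bounds of Koltchinskii and Lounici~\cite{KL}. So, up to constants, the passage from rank to trace is within reach of known results. Our contribution is a proof that needs none of them. It has no net, no estimate of an extreme eigenvalue and no decomposition into blocks. It consists of a matrix inequality that comes from $1+t\le(1+t/2)^2$, and a Chernoff bound for one fixed vector.

We keep three ideas of~\cite{SH}: the Gaussian matrix, the reduction to eigenvectors, and the definition of the last POVM element as a complement. Squared overlaps are compared as in~\cite{BF}. The Chernoff computation is the usual one~\cite{DG,LM}, and the conditioning in Lemma~\ref{lem:tail} is the first step of the Bartlett decomposition of a Wishart matrix. When $L$ is an isometry, our normalization~\eqref{eq:Lprime} becomes $T\mapsto2T(I+T^\dag T)^{-1}$ with $T=\Pi L$. This is one step of a known iteration for the polar decomposition~\cite[Chapter~8]{H}. We have not seen the version for general contractions, or its use here, elsewhere.

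\medskip
\emph{Implications.} Section~\ref{sec:impl}, which is not needed for the results above, shows that under~\eqref{eq:d} the same scheme can preserve all outcome distributions to within $14\eps$ in total variation. This improves a bound of~\cite{SH} on one-way communication.

\section{Compression of quantum models with small trace}\label{sec:main}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and call a matrix $L$ a \emph{contraction} if $\|L\|\le1$. A standard complex Gaussian $g$ is normalized so that $|g|^2$ is exponentially distributed with mean $1$.

\subsection{The scheme}\label{sec:scheme}

Let $\sqrt d\,\Pi\in\bbC^{d\times D}$ have independent standard complex Gaussian entries, and set
\[
H:=\Pi^\dag\Pi-I.
\]
Diagonalize each $A\in\cM$ as $A=\sum_u\lambda_u\,uu^\dag$, with unit vectors $u$ and $\lambda_u>0$. Let $\cU$ be the list of all these eigenvectors, each labeled by its operator. We assign a vector $u'\in\bbC^d$ to every $u\in\cU$ and put
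\begin{equation}\label{eq:Aprime}
A':=\sum_u\lambda_u\,u'u'^\dag .
\end{equation}

\emph{States.} For an eigenvector of $\rho_x$, take $u':=\Pi u/\|\Pi u\|$, which is defined almost surely. Then $\rho_x'$ is a state.

\emph{Measurements.} Fix $y$. Let $L=L_y$ be the matrix whose columns are the vectors $\sqrt{\lambda_u}\,u$, where $u$ runs over the eigenvectors of $E_{y1},\dots,E_{y,Z-1}$. Since $LL^\dag=F_y\le I$, it is a contraction. Set
\begin{equation}\label{eq:Lprime}
L':=\Pi L\,K^{-1},\qquad K:=I+\tfrac12L^\dag HL .
\end{equation}
Define the $u'$ by writing the corresponding columns of $L'$ as $\sqrt{\lambda_u}\,u'$. Then $\sum_{z<Z}E'_{yz}=L'L'^\dag$, and we complete the measurement with $E'_{yZ}:=I-L'L'^\dag$.

\subsection{The compressed measurements are always POVMs}

\begin{lemma}\label{lem:norm}
For every matrix $\Pi$ and every contraction $L$, we have $K\ge I/2$, the matrix $L'$ in~\eqref{eq:Lprime} is a contraction, and
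\begin{equation}\label{eq:shift}
\Pi L-L'=\tfrac12L'L^\dag HL .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=L^\dag HL$. From $H\ge-I$ we get $\Delta\ge-I$, so $K\ge I/2$. Next,
\[
(\Pi L)^\dag(\Pi L)=L^\dag L+\Delta\le I+\Delta+\tfrac14\Delta^2=K^2 .
\]
Multiplying by $K^{-1}$ on both sides gives $L'^\dag L'\le I$. Equation~\eqref{eq:shift} is a rearrangement of $\Pi L=L'K$.
\end{proof}

Thus $E'_{yZ}\ge0$, whatever $\Pi$ is. Reading~\eqref{eq:shift} one column at a time and using $\|L'\|\le1$, we also find
\begin{equation}\label{eq:column}
\|u'-\Pi u\|\le\tfrac12\|L_y^\dag Hu\|
\end{equation}
for each eigenvector $u$ that belongs to measurement $y$. The cost of normalization is therefore governed by the action of $H$ on a single, fixed vector.

\subsection{A tail bound for one vector}

\begin{lemma}\label{lem:tail}
Let $\eps\in(0,1/2]$. Fix a unit vector $u\in\bbC^D$ and a contraction $L$ with $D$ rows and $\tr(LL^\dag)\le\eps^2d$. With probability at least $1-3e^{-\eps^2d/4}$,
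\begin{equation}\label{eq:good}
\bigl|\|\Pi u\|^2-1\bigr|\le\eps\quad\text{and}\quad\|L^\dag Hu\|\le3\eps .
\end{equation}
\end{lemma}

\begin{proof}
Let $q=\sum_ia_i|g_i|^2$, with independent standard complex Gaussians $g_i$ and weights $a_i\in[0,1]$ of sum $a$. For $|t|\le1/2$ we have $-\ln(1-t)\le t+t^2$, and hence
\[
\mathbb E\,e^{tq}=\prod_i(1-ta_i)^{-1}\le e^{(t+t^2)a}.
\]
By Markov's inequality, except with probability $e^{-\eps^2d/4}$,
\begin{equation}\label{eq:chernoff}
t(q-a)\le t^2a+\eps^2d/4 .
\end{equation}
We use this three times.

Put $s=\|\Pi u\|^2$. Then $ds$ has the form $q$ with $a=d$, and the choices $t=\pm\eps/2$ give $|s-1|\le\eps$.

With $Q=I-uu^\dag$ we have
\[
Hu=(s-1)u+(\Pi Q)^\dag\Pi u .
\]
By unitary invariance, $\Pi Q$ is independent of $\Pi u$. Given $\Pi u$, the last term is therefore distributed as $\sqrt{s/d}\,Qg$, where $g$ is a standard complex Gaussian vector in $\bbC^D$. Now $\|L^\dag Qg\|^2$ has the form $q$, with the eigenvalues of $QLL^\dag Q$ as weights, so that $a\le\eps^2d$. The choice $t=1/2$ gives $q\le\frac32a+\frac12\eps^2d\le2\eps^2d$. Outside the three exceptional events,
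\[
\|L^\dag Hu\|\le|s-1|+\sqrt{2s}\,\eps\le(1+\sqrt3)\eps\le3\eps.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Apply Lemma~\ref{lem:tail} to every pair $(u,L)$ in which $u\in\cU$ and $L$ is either some $L_y$ or a single column $v\in\cU$. The trace hypothesis holds by~\eqref{eq:d}. Since $|\cU|\le(J-Y)D$, there are at most $(JD)^2$ pairs. So \eqref{eq:good} holds for all of them, except with probability
\[
3(JD)^2e^{-\eps^2d/4}\le\frac{3(JD)^2}{(3JD)^2}=\frac13 .
\]
Fix such a $\Pi$. For all $u,v\in\cU$ we have
\[
|\ip{u}{Hv}|\le3\eps,\quad\|\Pi u\|\le\tfrac54,\quad\|u'-\Pi u\|\le\tfrac32\eps .
\]
For measurements, the last bound is~\eqref{eq:column}. For states it follows from $\|u'-\Pi u\|=\bigl|1-\|\Pi u\|\bigr|\le\eps$. In particular $\|u'\|\le2$. The three terms on the right of
\begin{align*}
\ip{u'}{v'}-\ip uv={}&\ip{u'-\Pi u}{v'}\\
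&+\ip{\Pi u}{v'-\Pi v}+\ip u{Hv}
\end{align*}
are thus at most $3\eps$, $2\eps$ and $3\eps$ in modulus. Because $|\ip{u'}{v'}|+|\ip uv|\le5$, it follows that
\[
\bigl||\ip{u'}{v'}|^2-|\ip uv|^2\bigr|\le40\eps .
\]
Multiply by $\lambda_u\lambda_v$ and sum over the eigenvectors $u$ of $A$ and $v$ of $B$. This gives~\eqref{eq:gram}, and hence~\eqref{eq:prob} for $z<Z$. In both models the outcome probabilities sum to one, so the error at $z=Z$ is at most the sum of the other errors. This gives the rest of~\eqref{eq:prob}.

If $d<D$, then the construction and the test of~\eqref{eq:good} take polynomial time, and each draw of $\Pi$ passes with probability at least $2/3$. If $d\ge D$, there is nothing to compute: embed $\bbC^D$ in $\bbC^d$ and assign the orthogonal complement to outcome $Z$.
\end{proof}

\section{Low rank, decaying spectra and psd factorizations}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:SH}]
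The eigenvalues of $F_y$ lie in $[0,1]$. In case (a) we use $\tr F_y\le\rank F_y$. In case (b),
\[
\tr F_y\le j^*+\sum_{j\ge1}e^{-bj}\le j^*+\frac1b ,
\]
and $\ln(8/\eps)>1$. In both cases \eqref{eq:d} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:psd}]
Zero matrices can be sent to zero, so assume that all $M_j\neq0$. We have $16\ln(2JD)\ge8\ln(3JD)$. Apply Theorem~\ref{thm:main} with $Y=0$ to the states $\rho_j=M_j/\tr M_j$, and set $M_j'=\tr(M_j)\rho_j'$.
\end{proof}

\section{Implications}\label{sec:impl}

\subsection{Errors in total variation}

The bound~\eqref{eq:prob} is strongest for POVM elements of small trace. For those of large trace the following is better.

\begin{proposition}\label{prop:tv}
Under the hypotheses of Theorem~\ref{thm:main}, the compressed model can be chosen so that, in addition, for all $x$ and $y$,
\[
\frac12\sum_{z=1}^Z\bigl|\tr(\rho_x'E'_{yz})-\tr(\rho_xE_{yz})\bigr|\le14\eps .
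\]
\end{proposition}

\begin{proof}
For each eigenvector $u$ of a state and each $y$, let $w=(I-\frac12F_y)u$, so that $\frac12\le\|w\|\le1$. Add the pairs $(w/\|w\|,L_y)$ to the union bound in section~\ref{sec:proof}. There are at most $XYD\le(JD)^2/4$ of them, so the failure probability is at most $5/12$.

Write $L=L_y$. By~\eqref{eq:Lprime},
\[
K\bigl(L'^\dag\Pi u-L^\dag u\bigr)=L^\dag Hu-\tfrac12L^\dag HF_yu=L^\dag Hw .
\]
The right side has norm at most $3\eps$. Also $\|K^{-1}\|\le2$ and $\|u'-\Pi u\|\le\eps$. Hence $\alpha=L^\dag u$ and $\alpha'=L'^\dag u'$ satisfy $\|\alpha'-\alpha\|\le7\eps$. Both have norm at most one, so by Cauchy-Schwarz,
\[
\sum_k\bigl||\alpha_k'|^2-|\alpha_k|^2\bigr|\le14\eps .
\]
For $z<Z$, the probability $u^\dag E_{yz}u$ is the sum of $|\alpha_k|^2$ over the columns $k$ that belong to $E_{yz}$, and likewise with primes. After averaging over $u$ with weights $\lambda_u$, the errors for $z<Z$ add up to at most $14\eps$. The error at $z=Z$ is at most their sum.
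\end{proof}

\subsection{One-way communication}

Suppose that a Boolean function on $\{0,1\}^n\times\{0,1\}^m$ has a one-way quantum protocol with $D$-dimensional messages and worst-case error $\eps_0$. Suppose also that each of Bob's binary measurements has an element of trace at most $r$, and label that element $z=1$. For $\eps_1\in(0,1)$, Proposition~\ref{prop:tv} with $\eps=\eps_1/14$ gives a protocol with error at most $\eps_0+\eps_1$ in any dimension
\[
d\ge\frac{196}{\eps_1^2}\max\Bigl\{8\ln\bigl(3(2^n+2^{m+1})D\bigr),\ r\Bigr\}.
\]
In~\cite[Corollary~10]{SH}, $r$ bounds the rank, and the dimension carries a further factor $r^2$.

\subsection{Incompressibility}

For fixed small $\eps$, the linear dependence on $\tr F_y$ in~\eqref{eq:d} cannot be improved in general. This is the lower bound of~\cite[Theorem~1]{SH} and~\cite{LWW}. Take a single measurement and orthonormal vectors $e_1,\dots,e_{Z-1}$, with $\rho_z=E_{1z}=e_ze_z^\dag$ for $z<Z$. Every model on $\bbC^d$ that reproduces each probability to within $\delta$ satisfies
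\[
d\ge\sum_{z<Z}\tr E'_{1z}\ge\sum_{z<Z}\tr(\rho_z'E'_{1z})\ge(1-\delta)\tr F_1 .
\]

\section{Conclusion}

A quantum model can be compressed in the sense of~\eqref{eq:prob} once $\eps^2d$ exceeds $8\ln(3JD)$ and every $\tr(I-E_{yZ})$. The proof is short because the measurements are normalized exactly by~\eqref{eq:Lprime}, for every $\Pi$. Randomness is needed only to show that this correction moves each of finitely many vectors by a small amount. The trace enters as the sum of the weights in a Chernoff bound, which is why low rank and decaying spectra require no separate treatment.

\end{document}
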